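# When Learning Without Weight Symmetry Cannot Converge: A Case Study of Tasks with a Continuous Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment (FA) trains a network with fixed random backward weights. For low-rank matrix factorization it is known to converge, though sometimes to a worse solution than gradient descent. We show that in nonlinear networks it can have no useful point to converge to. We study continuous-time training on data augmented by a continuous group. The results hold for almost every dataset with at least twice as many examples as parameters.

For planar rotations or shifts of multi-channel inputs, every stationary point of FA ignores the part of the input that the group moves. This holds for one hidden layer of at least three tanh units with generic fixed thresholds and at least two outputs. It holds at every depth for generic activations that can be arbitrarily close to tanh. If the group fixes no input direction and the weight decay is positive and below an explicit threshold, FA fails to converge from almost every initialization. Gradient descent converges from all of them.

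We also treat general analytic rules above a tanh layer, including rules that learn their feedback. At any linearly stable stationary point whose first layer is in general position, the feedback is a gradient up to a constant nonzero matrix. In non-widening tanh networks with full-rank weights, the backward weights must then match the forward weights up to one gain per hidden unit and a symmetric matrix on the outputs.

## 1 Introduction

A synapse deep in the brain has to be adjusted using errors that are measured far downstream. Backpropagation does this by sending the errors through exact copies of the forward weights. No biological mechanism is known that keeps such copies, a difficulty called the weight transport problem (Grossberg, 1987).

Lillicrap et al. (2016) found that networks still learn when the copies are replaced by fixed random matrices. This rule, feedback alignment (FA), suggests that a rough agreement between forward and backward weights is enough. Garg and Vempala (2021) examined this for low-rank matrix factorization. They characterized the stationary points of FA and showed that these can be worse than the solution of gradient descent.

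They asked whether FA is inferior to gradient descent in some fundamental way, what happens in nonlinear networks, and whether FA belongs to a wider family of algorithms that replace parts of the gradient. We approach these through a more basic question: which learning rules can come to rest at all?

**Problem formulation and contributions.** We are given examples $(x_i,y_i)\in\mathbb R^n\times\mathbb R^m$, $i\le N$, and a compact Lie group $G\subseteq O(n)$ with Lie algebra $\mathfrak g\neq0$. Every transformed input $gx_i$ is presented with the label $y_i$. With $dg$ the Haar probability measure, write

$$\langle f\rangle(x)=\int_G f(gx)\,dg,\qquad \mathbb E[f]=\frac1N\sum_i\int_G f(gx_i,y_i)\,dg .$$

The network has $L\ge1$ hidden layers of widths $r=r_1,\dots,r_L$, and $r_{L+1}=m$ outputs:

$$a_1=Z^Tx,\qquad a_{l+1}=W_l^Th_l,\qquad \hat y=a_{L+1}.$$

The vector $h_l$ is computed from $a_l$ unit by unit. Hidden unit $j$ applies $\sigma_j(t)=\sigma(t+b_j)-\sigma(b_j)$, where $b_j$ is a fixed threshold. Let $D_l$ be the diagonal matrix of the slopes $\sigma_j'$ in layer $l$. With feedback matrices $C_l$ and weight decay $\lambda\ge0$, the FA update is

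$$\begin{gathered}\delta_{L+1}=y-\hat y,\qquad \delta_l=D_lC_l\delta_{l+1},\\ \frac{dZ}{dt}=\mathbb E[x\delta_1^T]-\lambda Z,\qquad \frac{dW_l}{dt}=\mathbb E[h_l\delta_{l+1}^T]-\lambda W_l .\end{gathered}\tag{1}$$

Putting $W_l$ in place of $C_l$ gives gradient flow on the regularized squared error.

Let $P$ be the number of trained variables. Our main results hold for $N\ge2P$ and for all datasets outside a set of Lebesgue measure zero.

1. For circle groups acting on at least two channels, the first layer of every stationary point of FA sees only the average of the input over the group. This needs $r_1\ge3$, $r_2\ge2$ and generic feedback. It covers tanh with generic thresholds when $L=1$, and generic activations at every depth (Section 3).
2. In this setting, suppose the group fixes no input direction and $\lambda$ lies in an explicit range. Then FA does not converge from almost any initialization, while gradient flow always converges (Section 3).
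3. Consider any group $G$ as above and any analytic rule on top of a tanh layer. Linearly stable rest in general position forces the feedback to be a gradient, up to a constant nonzero matrix. In non-widening networks with full-rank weights, this is weight symmetry up to gains (Section 4).

These results concern convergence. They do not say that the error of FA is large, and they do not bound the speed at which the weights move. All proofs are in the appendix.

**Notation.** The columns of $Z$ are $z_j$. The rows of $W_1$ and $C_1$ are $w_j$ and $c_j$. The alignment matrix is $M=C_1W_1^T$, so $M_{jk}=c_j\cdot w_k$. We put $\Gamma_{L+1}=I$ and $\Gamma_l=D_lC_l\Gamma_{l+1}$, so that $\delta_l=\Gamma_l(y-\hat y)$. For a hidden unit $j$ in layer $l$, $\rho_j$ is its row of $C_l\Gamma_{l+1}$ at $x=0$. The subspace of $\mathbb R^n$ fixed by $G$ is $X_0$.

## 2 Related Work

**Feedback alignment.** Convergence has been proved for linear networks under various assumptions (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021; Garg and Vempala, 2021). For nonlinear networks with one hidden layer, it is known in the kernel regime (Song et al., 2021) and, for the loss, on certain separable data (Robertson and Koyejo, 2024). Chu and Bacho (2023) explain alignment as a stability condition on fixed points, and Boeshertz et al. (2026) study rank collapse as an obstacle to scaling. We show that the fixed points themselves can be missing.

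**Biologically plausible learning.** Other rules send the error directly to each layer (Nøkland, 2016), copy only the signs of the weights (Liao et al., 2016), or learn the feedback (Akrout et al., 2019; Kunin et al., 2020). Ninou et al. (2025) note that FA is not a gradient flow. For a different non-gradient rule, they analyze when solutions lose stability and observe chaos in simulations. Niu et al. (2026) relate reciprocity to rotation in physical learning.

**Dynamics with symmetry.** A generic vector field with a continuous symmetry drifts along group orbits (Field, 1980; Krupa, 1990). Moving bumps in asymmetric ring networks (Zhang, 1996) and non-reciprocal phases (Fruchart et al., 2021) are instances, and this is the mechanism we use. That theory allows perturbations in the space of all symmetric vector fields. It does not decide what a given learning rule does when only the data vary, as gradient flow shows. Our work is to identify the rules and weights that escape the drift.

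We borrow three tools: the identification of parameters from finitely many generic samples (Sontag, 2002), the use of complex poles to tell neurons apart (Fefferman, 1994), and the infinite-codimension argument of Tougeron (1972).

## 3 Non-convergence

In this section $G=\{e^{\varphi\Omega}\}$ is a circle group, with $\Omega\ne0$ skew-symmetric and $e^{2\pi\Omega}=I$. The input space splits into frequency spaces $X_f=\ker(\Omega^2+f^2I)$, $f=0,1,2,\dots$

We call the action *multi-channel* if no $X_f$ with $f\ge1$ has dimension exactly $2$. Cyclic shifts of band-limited signals with two or more channels are an example. Rotations of two or more points in the plane are another.

**Theorem 1.** *Suppose*

*(i) $G$ is a multi-channel circle group, $\lambda\ge0$ and $N\ge2P$;*

*(ii) $r_1\ge3$, $r_2\ge2$, any $\min(r_1,r_2)$ rows of $C_1$ are linearly independent, and no $C_l$ has a zero row;*

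*(iii) one of the following holds:*

- *(a) $L=1$, $\sigma=\tanh$, and the thresholds are linearly independent over $\mathbb Q$;*
- *(b) $L$ is arbitrary, the thresholds are distinct, and $\sigma=p\circ\tanh$. Here $p$ lies outside a null set of the polynomials of degree at most $K$, and $K$ is large enough in terms of $G$, the widths and the $C_l$.*

*Then for almost every dataset, every stationary point of FA satisfies $\Omega Z=0$.*

The proof is in Appendix B. Gaussian feedback and Gaussian thresholds meet their conditions almost surely. In case (b), $\sigma$ can be uniformly as close to tanh as we like, but we have no explicit bound on $K$.

A network with $\Omega Z=0$ depends on $x$ only through $\langle x\rangle$. For shifts, it sees the mean of each channel and nothing else. So FA cannot both use the shape of its input and converge. A small case shows why.

**Example 1.** Let $L=1$ and $h_j=\sigma_j(z_j\cdot x)$. Let $\partial f=-\nabla f(x)\cdot\Omega x$ be the derivative along the orbit. Then $\langle\partial f\rangle=0$ and $\partial h_j=\sigma_j'(z_j\cdot x)\,(\Omega z_j\cdot x)$. The label is constant on each orbit, so the component of the update that rotates unit $j$ is

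$$\Omega z_j\cdot\frac{dz_j}{dt}=-\sum_kM_{jk}T_{jk},\qquad T_{jk}=\mathbb E[h_k\,\partial h_j]=-T_{kj}.$$

At rest, all $r$ of these torques must vanish. Rotating all units together changes none of them, so only $r-1$ relative phases are available.

For gradient flow, $M=WW^T$ is symmetric. The torques add up to zero, and one equation is redundant. For FA with $r=3$, the three equations force $T_{12}=T_{23}=T_{31}=0$ unless

$$M_{12}M_{23}M_{31}=M_{21}M_{32}M_{13}.\tag{2}$$

In either case there is one condition too many. The proof shows that the other equations never repair this, even at degenerate weights.

The remaining stationary points can be unstable. For each first-layer unit put

$$\Sigma_j=\sigma_j''(0)\,\mathbb E[(\rho_j\cdot y)\,xx^T],$$

and let $\lambda_*$ be the largest eigenvalue of any $\Sigma_j$.

**Theorem 2.** *Suppose the hypotheses of Theorem 1 hold, the dataset lies outside its null set, $X_0=0$, and $0<\lambda<\lambda_*$. Then:*

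*(a) From almost every initialization, the FA trajectory is bounded and does not converge.*

*(b) If $L=1$, then from almost every initialization the prediction $\hat y(gx_i)$ has no limit for some training input $gx_i$.*

*(c) Suppose $\lambda$ is not an eigenvalue of any $\Sigma_j$. For all large $q$, (a) and (b) also hold for training without augmentation on the $Nq$ examples $(e^{2\pi k\Omega/q}x_i,y_i)$, and on every dataset close enough to this one.*

*On the other hand, gradient flow converges from every initialization. Its limit has $\Omega Z\ne0$ whenever the initial loss is below that of the zero network.*

The proof is in Appendix C. The range of $\lambda$ is usually nonempty. Suppose that $\sigma''(b_j)\neq0$ for all $j$, that $\Gamma_2(0)\,\mathbb E[\|x\|^2y]\ne0$, and that $C_1$ is Gaussian. The traces of the $\Sigma_j$ are then independent centered Gaussians, so $\lambda_*>0$ with probability at least $1-2^{-r}$.

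## 4 Understanding the stationary points

One might hope to restore convergence by choosing the feedback better, or by learning it. We now allow any such scheme, and any compact Lie group $G$ of positive dimension.

**General rules.** Let the first layer compute $h=\tanh(a+b)$ with $a=Z^Tx$. Collect all other variables in $\phi$, which ranges over an open set $U$. These may include later weights, feedback weights and thresholds. An *analytic rule* has the form

$$\frac{dZ}{dt}=\mathbb E[x\beta^T]-\lambda Z,\qquad \beta_j=(1-h_j^2)\,\psi_j(h,y,\phi),\qquad \frac{d\phi}{dt}=\mathbb E[\gamma(h,y,\phi)],\tag{3}$$

where $\psi$ and $\gamma$ are real analytic on $\mathbb R^r\times\mathbb R^m\times U$. This covers FA, direct FA, sign-symmetric feedback within each orthant, and any analytic plasticity rule for the feedback weights.

A stationary point with Jacobian $J$ is *linearly stable* if $\sup_{t\ge0}\|e^{tJ}\|<\infty$. Every local minimum is linearly stable for gradient flow. We say that $Z$ is in *general position* if:

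- for every nonzero $k\in\mathbb Z^r$, the vector $Zk$ has a nonzero component in $X_0$ and is fixed by no $g\neq I$;
- $\sum_j\Omega_jz_j=0$ with $\Omega_j\in\mathfrak g$ only when every $\Omega_j$ is zero.

For a circle group, it suffices that the projections of $Z$ to $X_0$ and to $X_1$ both have rank $r$.

**Theorem 3.** *Fix an analytic rule and let $N\ge2P$. The following holds for almost every dataset. At every linearly stable stationary point with $Z$ in general position, there is a matrix $A\ne0$ such that $a\mapsto A\beta(a,y)$ is a gradient field on all of $\mathbb R^r$, for every $y$. If $\lambda>0$, then $A\beta$ is not identically zero.*

The proof is in Appendix D. Stationarity constrains only the average update over the data. The conclusion is an exact identity at every activity pattern and every label, including those never seen in training.

**Weight symmetry.** For layered feedback, this identity can be read off the weights.

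**Theorem 4.** *Consider a tanh network with $r_1\ge\dots\ge r_{L+1}$ whose first layer follows (1). Let the $W_l$, the $C_l$ and the thresholds evolve by any analytic rule, and let $N\ge2P$. Call a state* regular *if $Z$ is in general position, every $W_l$ has full column rank, and no $C_l$ has a zero row. For almost every dataset:*

*(a) At every linearly stable regular stationary point, there are nonzero diagonal matrices $A_1,\dots,A_L$ and a nonzero symmetric matrix $A_{L+1}$ with*

$$A_lC_l=W_lA_{l+1}\qquad(l=1,\dots,L).\tag{4}$$

*If $L\ge2$ and no $W_l$ or $C_l$ has a zero entry, then $A_1,\dots,A_L$ are invertible.*

*(b) If the rule is FA, $L\ge2$, $r_2\ge2$ and no $C_l$ has a zero entry, then there is no regular stationary point, stable or not.*

The proof is in Appendix E. By (4), $A_l\delta_l$ is exactly the backpropagated error for the loss $\frac12(y-\hat y)^TA_{L+1}(y-\hat y)$.

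Close alignment is therefore not enough. Suppose that between two hidden layers each backward weight is a copy of its nonzero forward weight, scaled by a factor $\Xi_{jk}$ near $1$. Then (4) requires the matrix $\Xi$ to have rank one, however small the mismatch is. Part (b), applied to each sign pattern, also rules out regular stationary points with nonzero weights for sign-symmetric feedback.

Gradient flow can meet the hypotheses of Theorems 3 and 4(a).

**Proposition 5.** *Suppose $L=1$, $m=r$, $\sigma=\tanh$ and $\lambda>0$, and let $G$ be a circle group with $\dim X_0\ge r$ and $\dim X_1\ge2r$. For all large $N$, gradient flow has a linearly stable regular stationary point on a nonempty open set of datasets.*

The proof is in Appendix F.

## 5 Conclusion

A continuous symmetry of the task takes one unknown away from the stationary point equations. Gradient flow loses one equation at the same time, because its loss is invariant. In the settings above, random feedback loses none, and a rule can rest stably at a regular point only if it has weight symmetry up to gains.

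Three questions remain. Does Theorem 1 hold at every depth for tanh itself, without the regularity assumption of Theorem 4(b)? How fast do the weights move, and how much error does this cost? Finally, the motion in Theorem 2 occurs without noise and with a fixed task. Could asymmetric feedback be a source of the drift seen in neural representations?

## References

- M. Akrout, C. Wilson, P. Humphreys, T. Lillicrap, D. Tweed (2019). Deep learning without weight transport. arXiv:1904.05391.
- P. Baldi, P. Sadowski, Z. Lu (2018). Learning in the machine: random backpropagation and the deep learning channel. *Artificial Intelligence* 260.
- E. Bierstone, P. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- J. Bochnak, M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry.* Springer.
- G. Boeshertz, R. Pascanu, C. Clopath (2026). Overcoming rank collapse in feedback alignment. arXiv:2606.11123.
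- D. Chu, F. Bacho (2023). Random feedback alignment algorithms to train neural networks: why do they align? arXiv:2306.02325.
- C. Fefferman (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- M. Field (1980). Equivariant dynamical systems. *Trans. AMS* 259.
- M. Fruchart, R. Hanai, P. Littlewood, V. Vitelli (2021). Non-reciprocal phase transitions. *Nature* 592.
- S. Garg, S. Vempala (2021). How and when random feedback works: a case study of low-rank matrix factorization. arXiv:2111.08706.
- M. Girotti, I. Mitliagkas, G. Gidel (2021). Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815.
- S. Grossberg (1987). Competitive learning: from interactive activation to adaptive resonance. *Cognitive Science* 11.
- M. Krupa (1990). Bifurcations of relative equilibria. *SIAM J. Math. Anal.* 21.
- D. Kunin, A. Nayebi, J. Sagastuy-Brena, S. Ganguli, J. Bloom, D. Yamins (2020). Two routes to scalable credit assignment without weight symmetry. arXiv:2003.01513.
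- Q. Liao, J. Leibo, T. Poggio (2016). How important is weight symmetry in backpropagation? arXiv:1510.05067.
- T. Lillicrap, D. Cownden, D. Tweed, C. Akerman (2016). Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications* 7.
- S. Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- H. Ninou, J. Kadmon, N. A. Cayco-Gajic (2025). Curl descent: non-gradient learning dynamics with sign-diverse plasticity. arXiv:2510.02765.
- R. Niu, X. Bi, M. A. van Wyk (2026). Reciprocity separates gradient flow from rotation in conservative physical learning. arXiv:2608.30778.
- A. Nøkland (2016). Direct feedback alignment provides learning in deep neural networks. arXiv:1609.01596.
- Z. Robertson, O. Koyejo (2024). Implicit regularization in feedback alignment learning mechanisms for neural networks. arXiv:2306.01870.
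- M. Shub (1987). *Global Stability of Dynamical Systems.* Springer.
- G. Song, R. Xu, J. Lafferty (2021). Convergence and alignment of gradient descent with random backpropagation weights. arXiv:2106.06044.
- E. Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science* 12.
- J.-C. Tougeron (1972). *Idéaux de fonctions différentiables.* Springer.
- K. Zhang (1996). Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. *J. Neuroscience* 16.

## A. RELATIONS AND A DIMENSION COUNT

Both (1) and (3) have the form

$$\frac{d\theta}{dt}=\Phi(\theta)=\frac1N\sum_if(\theta;\xi_i),\qquad \xi_i=(x_i,y_i),$$

where $f$ is analytic and includes the average over $G$. Let $G$ act on $\theta\in\mathbb R^P$ by $Z\mapsto gZ$, leaving the other variables unchanged. Then $f(g\theta;\xi)=gf(\theta;\xi)$. Stationary points therefore come in orbits, and at a stationary point the Jacobian $J$ of $\Phi$ vanishes on $\mathfrak g\theta$.

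Call $v\in\mathbb R^P$ a *relation* at $\theta$ if $v\cdot f(\theta;\xi)$ does not depend on $\xi$. The relations form a subspace $\mathcal R_\theta$, which does not depend on the dataset.

We use two standard facts (Bierstone and Milman, 1988; Bochnak et al., 1998). The zero set of an analytic map is a countable union of analytic submanifolds. The points near which a semialgebraic set is an analytic manifold of top dimension form a semialgebraic subset, whose complement has smaller dimension. Applying the second fact repeatedly, an invariant semialgebraic set is a finite union of invariant analytic submanifolds.

**Lemma 6.** *Let $N\ge2P$.*

*(a) Let $S$ be an analytic submanifold of the state space. For almost every dataset, every stationary $\theta\in S$ satisfies $\mathcal R_\theta^\perp\subseteq J(T_\theta S)$.*

*(b) Let $S$ be an invariant semialgebraic set. For almost every dataset, every stationary $\theta\in S$ and every subspace $\mathcal T\subseteq\mathbb R^P$ satisfy*

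$$\dim(\mathcal T\cap\mathcal R_\theta)\ \ge\ \dim\mathcal T-\dim S+\dim\mathfrak g\theta .$$

*Proof.* (a) Let $B$ be the derivative of $\Phi$ with respect to the dataset. The pairs $(\theta,\text{dataset})$ with $\theta\in S$ and $\Phi=0$ form a countable union of manifolds. By Sard's theorem, almost every dataset is a regular value of the projection from each of them. For such a dataset, every variation $\Delta\xi$ lifts to some $\Delta\theta\in T_\theta S$ with $J\Delta\theta+B\Delta\xi=0$. Hence $\operatorname{range}B\subseteq J(T_\theta S)$.

It remains to show that, for almost every dataset and all $\theta$, each unit vector $v\perp\operatorname{range}B$ is a relation. Put $F(\theta,v,\xi)=\|\nabla_\xi(v\cdot f)\|^2$. It vanishes at every $\xi_i$. If $v$ is not a relation, $F(\theta,v,\cdot)$ is a nonzero analytic function. So for each $i$, some derivative $F_i$ of $F$ in $\xi$ has $F_i=0$ and $\nabla_\xi F_i\ne0$ at $\xi_i$.

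For each of the countably many choices of derivatives, these conditions define a submanifold of codimension $N$ in the space of triples $(\theta,v,\text{dataset})$. The pair $(\theta,v)$ has dimension $2P-1<N$. So this submanifold projects to a null set of datasets.

(b) Apply (a) to each invariant manifold $S'$ in a decomposition of $S$. The space $T_\theta S'$ contains $\mathfrak g\theta$, on which $J$ vanishes. So $\mathcal R_\theta$ has codimension at most $\dim S-\dim\mathfrak g\theta$. ∎

## B. PROOF OF THEOREM 1

### B.1 Proof Overview

By Lemma 6, a stationary point with $\Omega Z\ne0$ needs one relation, and one more for each extra constraint that it satisfies. Lemma 7 describes the relations at every $\theta$. A count then shows that there are never enough.

Write $v=(V,V_1,\dots,V_L)$ in the shape of $(Z,W_1,\dots,W_L)$, and let $v_j$ be the columns of $V$. Then $v\cdot f=\langle u\cdot(y-\hat y)\rangle-\lambda\, v\cdot\theta$, where

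$$u^T=x^TV\Gamma_1+\sum_l h_l^TV_l\Gamma_{l+1}.$$

Since $u(0)=0$, the vector $v$ is a relation exactly when

$$\langle u\rangle\equiv0\quad\text{and}\quad\langle u\cdot\hat y\rangle\equiv0.\tag{5}$$

We use the following terms.

- A first-layer unit is *moving* if $\Omega z_j\ne0$.
- A moving unit $k$ is *separated* from a moving unit $j$ if $\Omega z_k\notin\operatorname{span}(\Omega z_j,\Omega^2z_j)$.
- A first-layer unit is *live* if $z_j\ne0$. A later hidden unit is live if it has a nonzero weight from a live unit. Outputs are always live. The other units are *dead*, and their input and output are identically zero.

Let $H_j\subseteq G$ be the stabilizer of $z_j$. Let $E_j$ be the subspace fixed by $H_j$ if $z_j\neq0$, and let $E_j=0$ otherwise. An element of $G$ fixes either all of $X_f$ or no nonzero vector in it, so $E_j$ is a sum of frequency spaces. By hypothesis (i), $\dim\Omega E_j\ge4$ when $j$ is moving.

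Let $S_0\subseteq\mathbb R^P$ be the subspace in which column $j$ of the first matrix lies in $E_j$, and the other matrices are supported on edges between live units. It is invariant, and only finitely many subspaces $S_0$ occur. We may enlarge it to a subspace $\mathcal T$ in one of two ways:

- **(E1)** add the edges from the live first-layer units to one dead second-layer unit $i_0$;
- **(E2)** if unit $1$ is moving and a first-layer unit $k_0$ is not, add the direction $v_{k_0}=\Omega^2z_1$.

**Lemma 7.** *Let $\mathcal T$ be $S_0$ or one of these enlargements. Every relation in $\mathcal T$ has $V_1=\dots=V_L=0$ and $v_j=\alpha_j\Omega z_j$ for some scalars $\alpha_j$, except that $v_{k_0}=\tau\Omega^2z_1$ under (E2). Moreover,*

$$\alpha_jM_{jk}=\alpha_kM_{kj}\quad\text{whenever $k$ is separated from $j$.}\tag{6}$$

*Under (E2), if all other moving units are separated from unit $1$, then $\tau M_{k_01}=0$.*

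### B.2 Proof of the theorem from Lemma 7

Suppose $\theta$ is stationary and has $s\ge1$ moving units. The weights leaving dead units do not affect any expectation in (1). We can therefore set them to zero and keep stationarity, so assume $\theta\in S_0$.

Let $\mathcal I=S_0\cap\mathcal R_\theta$. By Lemma 7, $\dim\mathcal I\le s$. All sets used below are invariant and semialgebraic, and they come from a finite list that does not depend on the data. So for almost every dataset, Lemma 6(b) gives two rules.

- **(R1)** If $\theta$ lies in such a set of codimension $c$ in $S_0$, then $\dim\mathcal I\ge c+1$.
- **(R2)** An enlargement of $S_0$ by $e$ directions contains at least $e+1$ independent relations.

*Step 1.* If a second-layer unit were dead, (E1) would add at least $s$ directions. By Lemma 7 it would leave at most $s$ relations, against (R2). So all second-layer units are live. Within $S_0$, the row $w_j$ of each moving unit then ranges over all of $\mathbb R^{r_2}$.

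*Step 2.* The condition that $w_j=0$ for all moving $j$ has codimension $sr_2\ge s$, against (R1). So we may assume that unit $1$ is moving and $w_1\neq0$.

*Step 3.* Among the other moving units $k$, let $\mathcal D$ be those not separated from $1$. Let $\mathcal O$ be the separated ones with $M_{k1}=0$. By (6), a relation is determined by $\alpha_1$ and the $\alpha_k$ with $k\in\mathcal D\cup\mathcal O$. Hence

$$\dim\mathcal I\le1+|\mathcal D|+|\mathcal O|.$$

Given $z_1$, each $k\in\mathcal D$ confines $z_k$ to a subspace of codimension at least $\dim\Omega E_k-2\ge2$ in $E_k$. The rows $c_k$ with $k\in\mathcal O$ are orthogonal to $w_1\ne0$, so by hypothesis (ii) they are linearly independent. Rule (R1) gives

$$\dim\mathcal I\ge1+2|\mathcal D|+|\mathcal O|.$$

So $\mathcal D$ is empty, $\dim\mathcal I=1+|\mathcal O|$, and some relation has $\alpha_1\ne0$. If $k\in\mathcal O$, (6) now gives $c_1\cdot w_k=0$. This is one more independent constraint, against (R1). Thus $\mathcal O$ is empty and $\dim\mathcal I=1$. By (R1), $\theta$ lies in no set of positive codimension from our list.

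*Step 4: the case $s\ge3$.* Let units $2$ and $3$ be moving. Unit $3$ is separated from unit $2$, since the contrary has positive codimension. Apply (6) to the three pairs. As $\alpha_1$, $M_{21}$ and $M_{31}$ are nonzero, we obtain (2).

But (2) is a nontrivial polynomial condition on $w_1,w_2,w_3$. It fails when $w_1$ is orthogonal to $c_2$ and not to $c_3$, with $w_2=c_1$ and $w_3=c_2$. This is a contradiction.

*Step 5: the case $s\le2$.* Since $r\ge3$, some first-layer unit $k_0$ is not moving. We have $M_{k_01}\ne0$, since the contrary has positive codimension. By Lemma 7, every relation in the enlargement (E2) has $\tau=0$. So the enlargement contains only one independent relation, against (R2). ∎

### B.3 Relations for tanh units

In this subsection, $\sigma=\tanh$ and $b_1,\dots,b_r$ are linearly independent over $\mathbb Q$. We write $h_j=\sigma_j(z_j\cdot x)$ and $h_j'=\sigma_j'(z_j\cdot x)$. The latter is a polynomial in $h_j$.

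The poles of $\sigma_j$ are simple and lie at $\zeta_j+\mathrm i\pi\mathbb Z$, where $\zeta_j=-b_j+\mathrm i\pi/2$. The line $\mathbb R\zeta_j$ contains no other pole of $\sigma_j$, and no pole of $\sigma_k$ for $k\neq j$. For $z_j\ne0$, put

$$\mathcal A_j=\{x\in\mathbb R^n:\ z_j\cdot x=1,\ \Omega z_j\cdot x=0\}.$$

This affine space spans $(\Omega z_j)^\perp$ and contains $x^*=z_j/\|z_j\|^2$.

**Lemma 8.** *Let $z_j\ne0$, and let $Q_0,Q_1,Q_2$ be polynomials in $x$ and the $h_k$ with $k\ne j$. Suppose $\langle h_j'Q_2+h_jQ_1+Q_0\rangle\equiv0$. Then for all $x\in\mathcal A_j$ near $x^*$, the average of $Q_2(\zeta_jgx)$ over $g\in H_j$ is zero. If $Q_2=0$, the same holds for $Q_1$.*

*Proof.* Put $\mu(g)=z_j\cdot gx$, which is invariant under $H_j$. We claim that $\mu\le1$, with equality exactly on $H_j$. This is trivial if $j$ is not moving. Otherwise it holds at $x^*$, where the maxima are nondegenerate. It persists for nearby $x\in\mathcal A_j$, because the points of $H_j$ remain critical points with value $1$.

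The identity at the input $tx$ therefore continues analytically in $t$ to $t=s\zeta_j$, for $0\le s<1$. There the integrand has the form $F(s,g)\,(1-s\mu(g))^{-p}$, with $p=2$, or $p=1$ if $Q_2=0$. The function $F$ is continuous on $[0,1]\times G$. For $g\in H_j$, $F(1,g)$ is a fixed nonzero multiple of $Q_p(\zeta_jgx)$.

The weights $(1-s\mu)^{-p}$ are positive, invariant under $H_j$, and bounded away from any neighborhood of $H_j$. Their integral tends to infinity as $s\to1$, since $1-\mu$ vanishes to second order on $H_j$. After normalization, they converge weakly to the Haar measure of $H_j$. The claim follows. ∎

**Lemma 9.** *Let $V$ be the first matrix of a vector in $\mathcal T$. Let $\rho_j$ be any nonzero vectors, and let $M$ be any matrix. Suppose that*

$$\sum_j\big\langle h_j'\,(v_j\cdot x)\rho_j+h_jq_j\big\rangle\equiv0,\qquad \sum_{j,k}M_{jk}\big\langle h_j'\,(v_j\cdot x)\,h_k\big\rangle\equiv0.\tag{7}$$

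*Then $q_j=0$ for all live $j$, and $V$ satisfies the conclusions of Lemma 7.*

*Proof.* The extra direction in (E2) does not contribute to the first identity, because $h_{k_0}'$ is invariant and $\langle\Omega^2z_1\cdot x\rangle=0$. So in that identity we may assume $v_j\in E_j$ for all $j$.

For live $j$, apply Lemma 8 to each coordinate, with $Q_2=(v_j\cdot x)\rho_j$. This function is invariant under $H_j$. So $v_j$ is orthogonal to $\mathcal A_j$, which means $v_j=\alpha_j\Omega z_j$. The corresponding term is a multiple of $\langle\partial h_j\rangle=0$. After dropping it, Lemma 8 gives $q_j=0$.

Now fix a moving unit $j$ and turn to the second identity. We have $\langle h_k\partial h_j\rangle=-\langle h_j\partial h_k\rangle$. So the identity takes the form $\langle h_jQ_1+Q_0\rangle\equiv0$, with

$$Q_1=\sum_{k\ne j\text{ moving}}(\alpha_kM_{kj}-\alpha_jM_{jk})\,h_k'\,(\Omega z_k\cdot x)+\tau M_{k_0j}\,h_{k_0}'\,(\Omega^2z_1\cdot x).$$

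The group $H_j$ is finite. By Lemma 8 and analytic continuation, the meromorphic function $\sum_{g\in H_j}Q_1(gx)$ vanishes on

$$\mathcal B=\{x\in\mathbb C^n:\ z_j\cdot x=\zeta_j,\ \Omega z_j\cdot x=0\}.$$

Let $k$ be separated from $j$. Then $z_k,z_j,\Omega z_j$ are linearly independent, and $\Omega z_k\cdot x$ is a nonzero affine function on $\mathcal B$. Since $\sigma_k'$ has double poles, the term $h_k'\,(\Omega z_k\cdot x)$ has a pole along each hyperplane

$$\Pi_p=\{x\in\mathcal B:\ z_k\cdot x=\zeta_k+\mathrm i\pi p\},\qquad p\in\mathbb Z.$$

Every term of the sum is an affine function times $\sigma'_{k'}(gz_{k'}\cdot x)$, with $k'\ne j$ and $g\in H_j$. It can be singular along $\Pi_p$ only if there are real $t_1,t_2,t_3$ with

$$gz_{k'}=t_1z_k+t_2z_j+t_3\Omega z_j,\qquad t_1(\zeta_k+\mathrm i\pi p)+t_2\zeta_j\in\zeta_{k'}+\mathrm i\pi\mathbb Z .$$

Suppose this holds for two values of $p$. Subtracting shows that $t_1$ is rational, and the imaginary parts then show that $t_2$ is rational. The real parts give $t_1b_k+t_2b_j=b_{k'}$, so $k'=k$, $t_1=1$ and $t_2=0$. Averaging $gz_k=z_k+t_3\Omega z_j$ over $H_j$ gives $t_3=0$. So $gz_k=z_k$, and the term is a copy of the one we started with.

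Thus, for all but finitely many $p$, only these copies are singular along $\Pi_p$. Their common coefficient must vanish, which is (6).

Finally, suppose $j=1$ and all other moving units are separated from it. Only the last term of $Q_1$ remains, and it is invariant under $H_1$. At $\zeta_1x^*$ it is a nonzero multiple of $\tau M_{k_01}$, because $\tanh'$ has no zeros and $\Omega^2z_1\cdot z_1=-\|\Omega z_1\|^2\ne0$. ∎

**Proof of Lemma 7 in case (a).** For $L=1$, let $q_j$ be the rows of $V_1$. The first identity in (5) is the first identity in (7), with $\rho_j=c_j$. As in the proof of Lemma 9, it gives $V_1=0$. The second identity in (5) is then the second identity in (7). ∎

### B.4 Relations at any depth

Let $d_j=\sigma_j'(0)$. Call a family of $C^1$ activations, one for each hidden unit, *admissible* if unit $j$ has value $0$ and slope $d_j$ at $0$. Call $(\theta,v)$ *universal* if (5) holds for every admissible family.

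**Lemma 10.** *In case (b), for $K$ large and almost every $p$, every relation at every $\theta$ is universal. Also, all $d_j$ and all $\rho_j$ are nonzero.*

*Proof.* Let $s$ list the Taylor coefficients of orders $1,\dots,k$ at $0$ of all the $\sigma_j$. The Taylor coefficients in $x$ of order at most $k$ of the two functions in (5) are polynomials in $(\theta,v,s)$. Let $B_k$ be their common zero set. Let $Y_k$ be the Zariski closure of the set of non-universal points of $B_k$. We claim that the codimension of $Y_k$ tends to infinity.

Each irreducible component $Y$ of $Y_k$ contains a non-universal point $(\theta,v,s)$. So some admissible family violates (5) at this point. On compact intervals, this family can be approximated in $C^1$ by polynomials whose first $k$ coefficients are $s$. This is because a continuous function vanishing at $0$ is a uniform limit of polynomials divisible by $t^k$. Hence a polynomial family with initial coefficients $s$ violates (5).

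For all large $k'$, the product of $Y$ with the space of the new coefficients is therefore not contained in $B_{k'}$. This product is irreducible, so its intersection with $B_{k'}$ has smaller dimension. These intersections cover $Y_{k'}$, and the claim follows.

Choose $k$ so that $Y_k$ has codimension greater than $2P$. Its projection to the space of $s$ is null. The thresholds are distinct, so for large $K$ the linear map $p\mapsto s$ is onto, by Hermite interpolation. Almost every $p$ thus avoids this projection.

Finally, no $C_l$ has a zero row. By induction from the last layer, each $\rho_j$ is a nonzero polynomial in the slopes $d_i$. So almost every $p$ has all $d_j$ and $\rho_j$ nonzero. ∎

**Proof of Lemma 7 in case (b).** Let $v\in\mathcal T$ be a relation. By Lemma 10, we may use any admissible activations in (5).

*Step 1: flattening the first layer.* Fix admissible activations in the later layers. Let $\chi$ be smooth and even, equal to $0$ near $0$ and to $1$ outside $[-1,1]$. Let $\eta$ be any vector supported on the live first-layer units. Give these units the activations

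$$\sigma_j(t)=\eta_j\chi(t/\epsilon)+d_jt\,\big(1-\chi(t/\epsilon)\big).$$

Choose $x$ so that, for live $j$, the functions $\varphi\mapsto z_j\cdot e^{\varphi\Omega}x$ have only simple zeros. Almost every $x$ has this property. Outside windows of length $O(\epsilon)$ around these zeros, the first layer outputs $\eta$ and its live units have slope zero.

In the window at $\varphi_0$, put $\varphi=\varphi_0+\epsilon t$ and let $\epsilon\to0$. The bounded terms of $u$ contribute nothing. The unbounded terms give integrals of the form

$$\int\chi'(\kappa t)\,F(h^*(t))\,dt ,$$

where $\kappa$ is a constant, $F$ is continuous, and $h^*(t)$ is the limiting output of the first layer. As $h^*$ is even and $\chi'$ is odd, these integrals vanish. If the unit $k_0$ in (E2) is dead, its term tends to a multiple of $\langle\Omega^2z_1\cdot x\rangle=0$.

So $\langle u\rangle=0$ gives, in the limit,

$$\sum_lh_l^TV_l\Gamma_{l+1}=0\quad\text{when the first layer outputs }\eta.\tag{8}$$

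*Step 2: the later weights.* Prescribe generic outputs for all live hidden units. Every live hidden unit after the first layer then has a nonzero input. So we can choose an admissible activation for it that has the prescribed output and any slope at that input. Thus (8) is a polynomial identity in these outputs and slopes.

For a live unit $j$ in layer $l$, the coefficient of its output is row $j$ of $V_l\Gamma_{l+1}$. For $l=L$, this gives $V_L=0$. For $l<L$, set the slopes after layer $l+1$ to their values $d_i$. We get

$$\sum_i(V_l)_{ji}\,(D_{l+1})_{ii}\,\rho_i=0.$$

The slopes of the live units $i$ are arbitrary, and $\rho_i\ne0$. So $(V_l)_{ji}=0$ for these units. Under (E1) one term remains, and it vanishes because $d_{i_0}\rho_{i_0}\ne0$. Hence $V_1=\dots=V_L=0$.

*Step 3: reduction to one layer.* Take any admissible first layer, and make the later activations linear. Then $\langle u\rangle\equiv0$ is the first identity in (7), with $q=0$.

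If $L=1$, the second identity in (7) is $\langle u\cdot\hat y\rangle\equiv0$. If $L\ge2$, add $t^2$ to the activation of one second-layer unit $i$. This changes $u$ by

$$2\rho_i\sum_{j,k}(C_1)_{ji}(W_1)_{ki}\,h_j'\,(v_j\cdot x)\,h_k .$$

The double sum therefore has average zero. Summing over $i$ gives the second identity in (7).

Finally, give the first layer the activations $\kappa_j(\tanh(t+b_j')-\tanh b_j')$. Here the $b_j'$ are independent over $\mathbb Q$, and $\kappa_j\ne0$ matches the slope $d_j$. Lemma 9 applies with $\kappa_j\rho_j$ and $\kappa_j\kappa_kM_{jk}$ in place of $\rho_j$ and $M_{jk}$. The factors cancel in its conclusions. ∎

## C. PROOF OF THEOREM 2

(a) We have

$$\frac{d}{dt}\tfrac12\|W_L\|_F^2=\mathbb E[\hat y\cdot(y-\hat y)]-\lambda\|W_L\|_F^2\le\tfrac14\mathbb E\|y\|^2-\lambda\|W_L\|_F^2 .$$

So $W_L$ eventually stays in a fixed ball. Since $\sigma$ and $\sigma'$ are bounded, all expectations in (1) are then bounded. As $\lambda>0$, every trajectory eventually stays in one fixed ball.

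Since $X_0=0$, Theorem 1 shows that a stationary point has $Z=0$. Then every $h_l$ vanishes, and so does every $W_l$. The origin is thus the only stationary point.

Using $\langle x\rangle=0$, the linearization at the origin is $\dot z_j=(\Sigma_j-\lambda I)z_j$ and $\dot W_l=-\lambda W_l$. It has a positive eigenvalue. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), a trajectory that converges to the origin eventually lies in a fixed $C^1$ submanifold of positive codimension. The time-one map is a local diffeomorphism, so the initial points of such trajectories form a null set.

(b) Suppose the predictions converge on all training inputs. Let $\Lambda$ be the $\omega$-limit set of the trajectory, which is compact and invariant. All points of $\Lambda$ have the same residual $e=y-\hat y$ on the training data. So on $\Lambda$, the matrix $Z$ follows gradient ascent on the fixed function

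$$F(Z)=\sum_j\mathbb E[\sigma_j(z_j\cdot x)\,c_j\cdot e]-\tfrac\lambda2\|Z\|_F^2 .$$

Consider a complete orbit in $\Lambda$ on which $F$ is constant. There $Z$ is constant. Also $\dot W_1=\text{const}-\lambda W_1$, and $W_1$ is bounded for all $t\in\mathbb R$, so $W_1$ is constant too. Such an orbit is the unique stationary point.

Now take any complete orbit in $\Lambda$. The function $F$ is monotone along it, hence constant on each of its two limit sets. Both limit sets therefore equal the stationary point. So $F$ has the same limit at both ends and is constant along the orbit. Thus $\Lambda$ is the stationary point alone. By (a), this happens only for a null set of initializations.

(c) The origin is now a nondegenerate zero of the vector field. For large $q$ and small perturbations of the examples, one ball absorbs all trajectories. On this ball the new field is $C^1$-close to the old one, by uniform convergence of Riemann sums. So the new field has exactly one zero, and its Jacobian there has an eigenvalue with positive real part. The proofs of (a) and (b) used nothing else.

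Finally, the regularized loss is analytic and has bounded sublevel sets. Bounded gradient trajectories of analytic functions converge (Łojasiewicz, 1984). The loss never increases, and a point with $Z=0$ has at least the loss of the zero network. ∎

## D. PROOF OF THEOREM 3

We expand in exponentials near a point where all first-layer units are saturated. Let $\mu\in\mathbb R^r$ have coordinates that are linearly independent over $\mathbb Q$, and let $s_j=\operatorname{sign}\mu_j$. The function $\tanh(a_j+b_j)$ is analytic in $e^{-2s_ja_j}$ near $0$. So for $F$ analytic on $\mathbb R^r$,

$$F(\tanh(a+b))=\sum_kF_k\,e^{k\cdot a},\qquad k_j\in\{0,-2s_j,-4s_j,\dots\},\tag{9}$$

whenever all $s_ja_j$ are large. The $F_k$ grow at most exponentially in $\|k\|$.

**Lemma 11.** *(a) Let $p_k$ be polynomials of bounded degree, indexed as in (9), whose coefficients grow at most exponentially. If $\sum_kp_k(t)e^{t\,k\cdot\mu}=0$ for all large $t$, then every $p_k$ is zero.*

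*(b) Let $Q(a,h)$ be a polynomial in $a$ with coefficients analytic in $h\in\mathbb R^r$. If $Q(a,\tanh(a+b))\equiv0$, then $Q\equiv0$.*

*Proof.* (a) The exponents $k\cdot\mu$ are distinct, and only finitely many exceed any given number. The nonzero term with the largest exponent would dominate as $t\to\infty$.

(b) Expand the coefficients by (9) to get $\sum_kQ_k(a)e^{k\cdot a}$. Replace $a$ by $a+t\mu$ and apply (a). Every $Q_k$ vanishes. So the coefficients of $Q$ vanish on an open set of $h$, and hence everywhere. ∎

**Lemma 12.** *Suppose $z$ is fixed by no $g\ne I$, and $\langle Q(x)e^{z\cdot x}\rangle\equiv0$ for a polynomial $Q$. If $Q=v\cdot x+c$, then $c=0$ and $v\in\mathfrak gz$. If $Q$ depends only on the component of $x$ in $(\mathfrak gz)^\perp$, then $Q=0$.*

*Proof.* The functional $F\mapsto\int_GQ(\nabla)(F\circ g^{-1})(z)\,dg$ vanishes on the exponentials $F(w)=e^{w\cdot x}$. Differentiating in $x$ shows that it vanishes on polynomials, and by density it vanishes on all smooth functions. So $Q(\nabla)F(z)=0$ for every smooth invariant $F$.

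The stabilizer of $z$ is trivial. By the tubular neighborhood theorem, every smooth function on $z+(\mathfrak gz)^\perp$ agrees near $z$ with the restriction of an invariant function. Invariant functions have zero derivative along $\mathfrak gz$. Both claims follow. ∎

For fixed $\phi$, let $\mathcal G$ be the space of matrices $A$ such that $A\beta(\cdot,y)$ is a gradient for all $y$. Write a relation as $(V,v')$, in the shape of $(Z,\phi)$.

**Lemma 13.** *Suppose $Z$ is in general position and $\beta_1,\dots,\beta_r$ are linearly independent functions of $(a,y)$. Let $(V,v')$ be a relation. Then $v'\cdot\gamma$ does not depend on $h$, and $v_j=\sum_i\Omega_{ij}z_i$ for some $\Omega_{ij}\in\mathfrak g$. For every linear functional $\ell$ on $\mathfrak g$, the matrix $(\ell(\Omega_{ij}))$ lies in $\mathcal G$.*

*Proof.* By general position, almost every $d\in X_0$ has $Zk\cdot d\neq0$ for all nonzero $k\in\mathbb Z^r$. Fix such a $d$ and put $\mu=Z^Td$. For each $y$, use (9) to write

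$$\beta=\sum_k\beta_k(y)e^{k\cdot a},\qquad v'\cdot\gamma=\sum_k\gamma_k(y)e^{k\cdot a}.$$

The factor $1-h_j^2$ in (3) gives $\beta_0=0$.

The relation says that $\langle x\cdot V\beta+v'\cdot\gamma\rangle$ is constant. Evaluate it at $x+td$ and apply Lemma 11(a). For every $k\neq0$,

$$\big\langle(x\cdot V\beta_k+\gamma_k)\,e^{Zk\cdot x}\big\rangle\equiv0 .$$

By Lemma 12, $\gamma_k=0$ and $V\beta_k(y)=\Omega_{k,y}Zk$ for some $\Omega_{k,y}\in\mathfrak g$. The first fact shows that $v'\cdot\gamma$ does not depend on $h$.

The vectors $\beta_k(y)$ span $\mathbb R^r$, by linear independence. So each $v_j$ has the form $\sum_i\Omega_{ij}z_i$. The second condition of general position then gives

$$\sum_j\Omega_{ij}\,(\beta_k(y))_j=k_i\,\Omega_{k,y}\quad\text{for all }i.$$

With $A=(\ell(\Omega_{ij}))$, this says $A\beta=\sum_k\ell(\Omega_{k,y})\,k\,e^{k\cdot a}$. The Jacobian of this field is symmetric where the series converges. By analyticity it is symmetric on all of $\mathbb R^r$. ∎

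**Proof of Theorem 3.** Let $\theta$ be a linearly stable stationary point with $Z$ in general position. Take $0\neq\Omega\in\mathfrak g$. Then $w=(\Omega Z,0)$ is nonzero and $Jw=0$.

If $w=Jw'$ for some $w'$, then $e^{tJ}w'=w'+tw$ is unbounded. So $w\notin\operatorname{range}J$. By Lemma 6(a), with $S$ the whole state space, $w\notin\mathcal R_\theta^\perp$. Hence some relation has $V\ne0$.

If the $\beta_j$ are linearly independent, Lemma 13 gives a nonzero $A\in\mathcal G$. Otherwise some $A\ne0$ has $A\beta\equiv0$, which is also a gradient.

Finally, stationarity gives $\lambda ZA^T=\mathbb E[x(A\beta)^T]$. General position implies that $Z$ has rank $r$. So $A\beta\not\equiv0$ when $\lambda>0$. ∎

## E. PROOF OF THEOREM 4

Absorbing constants into the next layer, we take $h_l=\tanh(a_l+b_l)$. We view $\delta_l$ as a function of $(a_l,y)$.

The map $h_l\mapsto a_{l+1}$ is affine and onto. So Lemma 11(b) gives the following principle. *If an identity is polynomial in $h_l$, with coefficients analytic in $h_{l+1}$, then it holds coefficient by coefficient.* For $l=L$ the coefficients below are constants, and the principle is trivial.

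In Steps 1 and 2 we fix a hidden layer $l$. We write $h_j$ for its coordinates and $\varrho_j$ for the rows of $C_l\Gamma_{l+1}$. The rows of $\Gamma_l$ are $(1-h_j^2)\varrho_j$.

*Step 1: no nontrivial combination of the rows of $\Gamma_l$ is constant.* By induction from the output, the rows of $\Gamma_{l+1}$ are linearly independent functions. As $C_l$ has no zero row, $\varrho_j\not\equiv0$. If $\sum_jt_j(1-h_j^2)\varrho_j$ is constant, the coefficient of $h_j^2$ gives $t_j=0$.

Let $N_l=\partial\delta_l/\partial a_l$. The coefficient of $y$ in $\delta_l$ is $\Gamma_l$. So Step 1 shows that the columns of $N_l$, over all $(a_l,y)$, span $\mathbb R^{r_l}$. The same holds for $N_{L+1}=-I$.

*Step 2: if $A\delta_l$ is a gradient for all $y$, then $A$ is diagonal.* Each column of $A\Gamma_l$ is a gradient. The derivative of row $j$ of $A\Gamma_l$ in the $i$th coordinate of $a_l$ is

$$(1-h_i^2)\Big[-2A_{ji}h_i\varrho_i+\sum_kA_{jk}(1-h_k^2)\frac{\partial\varrho_k}{\partial h_i}\Big].$$

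This must be symmetric in $i$ and $j$. For $i\ne j$, the monomial $h_i^3$ has coefficient $2A_{ji}\varrho_i$. It does not appear when $i$ and $j$ are exchanged. Hence $A_{ji}=0$.

*Step 3: passing to the next layer.* Let $A_l$ be diagonal, with $A_l\delta_l$ a gradient. Then the form $A_l\delta_l\cdot da_l=A_lC_l\delta_{l+1}\cdot dh_l$ is closed. So $A_lC_lN_{l+1}W_l^T$ is symmetric. This holds for $a_{l+1}$ in an open set, and hence everywhere.

By symmetry, the columns of this matrix lie in the column space of $W_l$. The map $W_l^T$ is onto, and the columns of $N_{l+1}$ span. Therefore $A_lC_l=W_lA_{l+1}$ for a unique matrix $A_{l+1}$.

Now $W_lA_{l+1}N_{l+1}W_l^T$ is symmetric and $W_l$ is injective. So $A_{l+1}N_{l+1}$ is symmetric, and $A_{l+1}\delta_{l+1}$ is a gradient.

**Proof of (a).** Theorem 3 gives a nonzero $A_1\in\mathcal G$. Applying Steps 2 and 3 in turn gives (4), with $A_1,\dots,A_L$ diagonal. The matrix $A_{L+1}$ is symmetric because $N_{L+1}=-I$. Each $A_{l+1}$ is nonzero because $A_lC_l\ne0$.

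For $l<L$, (4) reads

$$(A_l)_{jj}(C_l)_{ji}=(W_l)_{ji}(A_{l+1})_{ii}.\tag{10}$$

If no entry of $C_l$ or $W_l$ vanishes, one zero diagonal entry of $A_l$ or $A_{l+1}$ would force both matrices to be zero. So both are invertible. ∎

**Proof of (b).** Let $\theta$ be a regular stationary point of FA. By Step 1, Lemma 13 applies. For any relation, it shows that $\sum_lh_l^TV_l\Gamma_{l+1}$ is constant, where $h_l$ may be shifted by the absorbed constants. The coefficient of the first layer's output gives $V_1\Gamma_2\equiv0$, so $V_1=0$. The same argument gives $V_2=\dots=V_L=0$ in turn. By Lemma 13,

$$\dim\mathcal R_\theta\le\dim G\cdot\dim\mathcal G .$$

General position gives $\dim\mathfrak g\theta=\dim G$. So Lemma 6(b), with $S=\mathcal T=\mathbb R^P$, shows that $\mathcal G\ne0$.

Each $A_1\in\mathcal G$ determines a diagonal $A_2$ linearly. By (10), if any diagonal entry of $A_2$ is zero, then $A_1=0$. Thus $\dim\mathcal G=1$ and $W_1=A_1C_1A_2^{-1}$. In particular, the entries of $W=W_1$ and $C=C_1$ satisfy

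$$W_{11}W_{22}C_{12}C_{21}=W_{12}W_{21}C_{11}C_{22}.$$

This defines an invariant set of codimension one. Lemma 6(b) now requires $\dim\mathcal R_\theta\ge\dim G+1$, a contradiction. ∎

## F. PROOF OF PROPOSITION 5

Choose $z_1^*,\dots,z_r^*$ with linearly independent components in $X_0$. Let their components in $X_1$ be nonzero and lie in mutually orthogonal invariant planes. Every $Z$ near the torus $\mathbb T=\prod_jGz_j^*$ is then in general position.

Let $h$ be the vector of hidden outputs, and put $\Psi=\mathbb E[hy^T]$ and $B=(\mathbb E[hh^T]+\lambda I)^{-1}$. For given $Z$, the loss is minimized by $W_1=B\Psi$. Up to a constant, the minimum is

$$\ell(Z)=-\tfrac12\operatorname{tr}(\Psi^TB\Psi)+\tfrac\lambda2\|Z\|_F^2 .$$

Row $j$ of $\Psi$ is an invariant function of $z_j$, and it is linear in the labels.

Consider the derivatives of order at most two of $\langle\sigma_j(z\cdot x)\rangle$ at $z=z_j^*$, in coordinates normal to the orbit, for all $j$. These are linearly independent functions of $x$. Indeed, suppose a combination with differential operators $Q_j(\nabla)$ vanishes. Expand it as in Lemma 13 and take $k=\pm2e_j$. This gives $\langle Q_j(\pm2x)e^{\pm2z_j^*\cdot x}\rangle\equiv0$, so $Q_j=0$ by Lemma 12.

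For large $N$ we can therefore choose inputs on which these functions remain independent. The labels can then prescribe all these derivatives of $\Psi$. Let $t_j$ be the distance from $z_j$ to $Gz_j^*$. For each $R\ge1$, choose labels, affine in $R$, for which row $j$ of $\Psi$ is

$$(1-Rt_j^2)\,e_j+O(Rt_j^3).$$

Consider the tube where $t_j^2\le1/(2R)$ for all $j$. As $R\to\infty$, uniformly on the tube,

$$\ell(Z)=\text{const}-\tfrac12\sum_j(1-Rt_j^2)^2B_{jj}+o(1),$$

where $B$ is evaluated at the nearest point of $\mathbb T$. The entries $B_{jj}$ are bounded below by a positive constant that does not depend on $R$.

So for large $R$, each boundary point of the tube has a larger value of $\ell$ than the nearest point of $\mathbb T$. Also $\Psi$ is invertible throughout the tube. Both facts persist for nearby datasets. The minimum of $\ell$ over the tube is thus attained in its interior, where $W_1$ is invertible. This gives a regular local minimum of the loss, which is linearly stable for gradient flow. ∎
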